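# Saddle points and the efficiency of the Wasserstein natural gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wasserstein covariance of the online Wasserstein natural gradient, that is, the mean squared derivative of the $t$-th iterate with respect to the data. We show that it is governed by all equilibria of the mean dynamics, including those which the algorithm avoids almost surely. For Morse–Smale mean dynamics it has order $t^{\max(\gamma,-1)}$ up to logarithms. Here $\gamma$ is the maximum, over the equilibria, of twice the top Lyapunov exponent minus the sum of the positive ones. We deduce a necessary and sufficient condition for the Wasserstein efficiency of Li and Zhao, and identify their Poincaré rate as the contribution of the true parameter. On a closed parameter manifold with nontrivial $\pi_1$ or $\pi_2$, the covariance never tends to zero. Examples include families on spheres and a location family on $\mathbb R^4$.

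## 1. Introduction

The Fisher information matrix $G_F$ has two roles in estimation. Its inverse bounds the covariance of unbiased estimators. Used as a preconditioner, it gives the natural gradient, an online algorithm that reaches this bound asymptotically [1].

Optimal transport supplies a parallel theory. Li and Zhao [10] introduced Wasserstein scores, an information matrix $G_W$, and a Cramér–Rao bound for the Wasserstein covariance. This covariance measures the response of an estimator to small displacements of the data. They then considered the algorithm
$$\theta_{t+1}=\theta_t+\tfrac1t\,G_W(\theta_t)^{-1}\Phi(x_t;\theta_t)$$
and the Wasserstein covariance $V_t$ of $\theta_t$. Assuming in advance that $V_t$ and the mean squared error tend to zero, they expanded around the true parameter $\theta_*$. When $\Phi$ is the Wasserstein score, they obtained $V_t\sim G_W^{-1}/t$, called Wasserstein efficiency. When $\Phi$ is the Fisher score, they obtained the rate $t^{-\min(1,2\alpha)}$, called Poincaré efficiency. Here $\alpha$ is the least eigenvalue of $G_W^{-1}G_F$.

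However, $V_t$ is the mean of a squared derivative, and a derivative can be very large on a rare run even when the parameter is bounded. This raises a question: *Does $V_t$ tend to zero, and do the information matrices at $\theta_*$ determine its rate? If they do not, what does?*

In this paper we find the rate. Let $z$ be an equilibrium of the mean dynamics, with top exponent $\lambda_1(z)$, and let $\lambda_+(z)$ be the sum of its positive exponents. Roughly, a run stays near $z$ until time $t$ with probability $t^{-\lambda_+(z)}$, and its derivative then has size $t^{\lambda_1(z)}$. For Morse–Smale mean dynamics and every initial point, we prove
$$\lim_{t\to\infty}\frac{\log\operatorname{tr}V_t}{\log t}=\max\Big\{-1,\ \max_z\big(2\lambda_1(z)-\lambda_+(z)\big)\Big\}.$$
The term $z=\theta_*$ is $-2\alpha$, and the other terms can dominate it. In particular, the conclusions of [10] can fail even when their a priori assumptions hold. We also settle the borderline case, which gives an exact criterion for efficiency.

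Later work on the Wasserstein–Cramér–Rao bound concerns batch estimators. Amari and Matsuda [2] relate the covariance to robustness, and Nishimori and Matsuda [13] prove asymptotic attainment in location-scale families. For general models, [7] and [9] prove efficiency of projection estimators and Z-estimators, in the sense that the rescaled squared derivative converges in probability. In contrast, we study the online algorithm and the expectation, and we show that the two notions of efficiency differ.

In stochastic approximation, unstable equilibria are known to be avoided almost surely [4, 14]. The stability of nonconvex stochastic gradient descent is bounded in [8] through a global smoothness constant, whereas we obtain the exact exponent for $V_t$. The role of $\lambda_+$ as an escape rate goes back to the volume lemma of Bowen and Ruelle [5]; see also [3] for exit times of diffusions and [6] for Morse–Smale flows. Our proof uses the ODE method [4] and Mañé's description of transversality through bounded covectors [11].

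Section 2 defines the dynamics and the exponents. Section 3 gives the results and the examples of Table 1, and Section 4 discusses their scope. The technical proofs are in Appendix A.

| Family | Scores | Order of $\operatorname{tr}V_t$, up to logarithms |
|---|---|---|
| Cardioid on $S^1$ | Wasserstein | $t$ |
| Cardioid on $S^2$ | Wasserstein | $1$ |
| Cardioid on $S^3$ | Wasserstein | $1/t$, not efficient |
| Cardioid on $S^d$, $d\ge4$ | Wasserstein | $1/t$, efficient |
| von Mises–Fisher on $S^d$ | Fisher | $t^{-\min(1,\,2\alpha,\,(d-2)\alpha)}$ |
| Location families on $\mathbb R^4$ with $2\alpha>1$ | Fisher | $t^{-a}$, with $a>0$ arbitrarily small |

*Table 1. In every row, $\theta_t\to\theta_*$ almost surely.*

## 2. Wasserstein natural gradient and its mean field

### 2.1. Score functions and dynamics

Let $p(x;\theta)$ be a smooth family of positive probability densities on $\mathcal X$, with a $d$-dimensional parameter space $\Theta$. Following [10], the Wasserstein scores and information matrix are defined by
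$$-\nabla_x\cdot(p\nabla_x\Phi_i^W)=\partial_{\theta_i}p,\qquad \mathbb E_\theta\Phi_i^W=0,\qquad (G_W)_{ij}=\mathbb E_\theta[\nabla_x\Phi^W_i\cdot\nabla_x\Phi^W_j],$$
with Neumann conditions if $\mathcal X$ has a boundary. The Fisher scores are $\Phi_i^F=\partial_{\theta_i}\log p$. We assume that $G_W$ and $G_F$ are positive definite.

Let $h$ be one of the fields $h^W=G_W^{-1}\Phi^W$ and $h^F=G_W^{-1}\Phi^F$. Given independent samples $x_t\sim p(\cdot;\theta_*)$ and any fixed $\theta_1$, set
$$\theta_{t+1}=R_{\theta_t}\big(h(x_t,\theta_t)/t\big),\qquad b(\theta)=\mathbb E_{\theta_*}h(x,\theta).$$
We call $b$ the *mean field*. The sign is that of ascent, which matches the covariance recursions in the corollaries of [10]. Throughout, we work in one of two settings.

**(C) Compact.** $\mathcal X$ is a compact connected Riemannian manifold, possibly with boundary. $\Theta\subset\mathbb R^D$ is a compact connected submanifold without boundary. $R$ is a smooth retraction, so $R_\theta(v)=\theta+v+O(|v|^2)\in\Theta$.

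**(E) Euclidean.** $\mathcal X=\mathbb R^n$, $\Theta=\mathbb R^d$ and $R_\theta(v)=\theta+v$. The field $h$ is smooth, and for some $m(x)$ with all moments finite,
$$|h|+|\nabla_xh|\le m(x)(1+|\theta|),\qquad |D_\theta h|+|D^2_\theta h|+|D_\theta\nabla_xh|\le m(x).$$
Moreover $\langle b(\theta),\theta\rangle\le-c|\theta|^2$ for some $c>0$ and all large $|\theta|$.

We use the standard identities [10, Section 4]
$$\mathbb E_\theta h(x,\theta)=0,\qquad Db(\theta_*)=-B,\qquad B=\begin{cases}I,&h=h^W,\\ G_W^{-1}G_F(\theta_*),&h=h^F.\end{cases}\tag{1}$$
They hold automatically in (C), and are part of the assumptions in (E). Let $\alpha>0$ be the least eigenvalue of $B$. The scores are centered and linearly independent, so they have the following property.

**(N)** For each $\theta$ and each nonzero $e\in T_\theta\Theta$, the function $\langle e,h(\cdot,\theta)\rangle$ takes both signs. Hence the ranges of $\nabla_xh(x,\theta)$, $x\in\mathcal X$, span $T_\theta\Theta$.

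**Definition 1** (Wasserstein covariance [10]). Put
$$\Gamma_t=\sum_{s<t}\nabla_{x_s}\theta_t\,(\nabla_{x_s}\theta_t)^{\mathsf T},\qquad V_t=\mathbb E\,\Gamma_t .$$
The algorithm is *Wasserstein efficient* if $tV_t\to G_W(\theta_*)^{-1}$. In (C), matrices on a tangent space are extended by zero to $\mathbb R^D$.

The definition in [10] also asks for a remainder $O(t^{-2})$. We keep only the leading term.

### 2.2. Equilibria

**Definition 2** (Covariance exponent). Let $z$ be a zero of $b$, and let $\lambda_1(z)\ge\dots\ge\lambda_d(z)$ be the real parts of the eigenvalues of $Db(z)$. Put
$$\lambda_+(z)=\sum_i\max(\lambda_i(z),0),\qquad \gamma(z)=2\lambda_1(z)-\lambda_+(z).$$
The zero is *hyperbolic* if no $\lambda_i(z)$ vanishes. Its *index* is then the number of positive $\lambda_i(z)$, and it is a *sink* if the index is zero.

By (1), $\theta_*$ is a sink and $\gamma(\theta_*)=-2\alpha$.

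**Definition 3.** We call $b$ *Morse–Smale* if:

- it has finitely many zeros, all hyperbolic;
- every bounded forward or backward half-orbit converges to a zero;
- stable and unstable manifolds meet transversally.

In this case we write $\gamma=\max_z\gamma(z)$.

**Remark.** For $h^F$, the field $-b$ is the $G_W$-gradient of the Kullback–Leibler divergence. Definition 3 describes the generic behavior of gradient fields [15].

## 3. When the Wasserstein natural gradient is efficient

We first describe a typical run. Let $Q=\mathbb E_{\theta_*}[\nabla_xh\,\nabla_xh^{\mathsf T}]$, evaluated at $\theta_*$. For $\alpha>1/2$, define
$$W=\int_0^1u^{B-I}\,Q\,u^{B^{\mathsf T}-I}\,du,\qquad\text{so that}\qquad BW+WB^{\mathsf T}-W=Q.\tag{2}$$

**Proposition 4** (Pathwise limit). *If $\alpha>1/2$, then $t\Gamma_t\to W$ almost surely on the event $\{\theta_t\to\theta_*\}$.*

The expectation behaves differently.

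**Theorem 5** (Exponent of the Wasserstein covariance). *Assume (C) or (E), and let $\theta_1$ be arbitrary.*

*(a) For each hyperbolic zero $z$ there are $s$ and $c>0$ such that*
$$\mathbb E|\nabla_{x_s}\theta_t|^2\ge c\,t^{\gamma(z)}\qquad\text{for all }t>s.$$

*(b) If $b$ is Morse–Smale, then $\theta_t$ converges almost surely to a sink. There are $c,C>0$ such that, for large $t$,*
$$c\,t^{\max(\gamma,-1)}\le\operatorname{tr}V_t\le C\,t^{\max(\gamma,-1)}(\log t)^C.$$
*If $\gamma<0$, then $\theta_*$ is the only sink.*

*(c) Let $b$ be Morse–Smale and $\alpha>1/2$. If $\gamma<-1$, then $tV_t\to W$. If $\gamma\ge-1$, then $\liminf t\operatorname{tr}V_t>\operatorname{tr}W$.*

Both results are proved in Appendix A.

**Remark.** The derivation in [10] treats a nonlinear remainder of size $\mathbb E[|\theta_t-\theta_*|\operatorname{tr}\Gamma_t]$ as $o(\operatorname{tr}V_t)$. The runs which produce (a) are still near $z$ at time $t$, so that step discards them when $z\ne\theta_*$.

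**Remark.** The logarithm in (b) cannot be removed. For the family $N(\theta,2)$ with $h^F$, we have $V_{t+1}=(1-\frac1{2t})^2V_t+\frac1{4t^2}$, so $V_t\sim(\log t)/(4t)$.

### 3.1. Dynamics with Wasserstein scores

**Corollary 6** (Wasserstein efficiency). *Let $h=h^W$ and let $b$ be Morse–Smale. The algorithm is Wasserstein efficient if and only if every zero $z\ne\theta_*$ satisfies*
$$\lambda_1(z)>0\qquad\text{and}\qquad\sum_{i\ge2}\max(\lambda_i(z),0)>\lambda_1(z)+1.$$
*In particular, efficiency requires every such zero to have index at least three.*

*Proof.* Here $B=I$, $W=Q=G_W^{-1}$ and $\gamma(\theta_*)=-2$. By Theorem 5(c), efficiency is equivalent to $\gamma<-1$. By (b), this excludes other sinks. For a zero with $\lambda_1>0$, the second inequality says exactly that $\gamma(z)<-1$. ∎

### 3.2. Dynamics with Fisher scores

**Corollary 7** (Poincaré efficiency). *Let $h=h^F$ and let $b$ be Morse–Smale. Then $\operatorname{tr}V_t=t^{-\min(1,2\alpha)+o(1)}$ if and only if every critical point $z$ of the Kullback–Leibler divergence satisfies $\gamma(z)\le-\min(1,2\alpha)$.*

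*Proof.* Apply Theorem 5(b) with $\gamma(\theta_*)=-2\alpha$. ∎

When $\gamma<-1$, the limit of $tV_t$ is given by (2). It agrees with the constant in [10] when the matrices involved commute.

### 3.3. A topological obstruction

A zero of index one or two has $\gamma(z)\ge0$, and the topology of $\Theta$ can force such zeros. The resulting obstruction needs no assumption on the dynamics of $b$.

**Theorem 8.** *Assume (C), and suppose that $\pi_1(\Theta)\ne0$ or $\pi_2(\Theta)\ne0$. For either score and every large $s$,*
$$\inf_{t>s}\mathbb E|\nabla_{x_s}\theta_t|^2>0 .$$
*If $\pi_1(\Theta)\ne0$ and $b$ is Morse–Smale, then $\operatorname{tr}V_t$ grows at least like a positive power of $t$.*

*Proof.* White [16] proved that the identity of a closed connected Riemannian manifold is homotopic to maps of arbitrarily small Dirichlet energy if and only if $\pi_1=\pi_2=0$. For fixed samples, the map $\theta_{s+1}\mapsto\theta_t$ is homotopic to the identity, by shrinking all steps to zero. Its energy therefore has a positive lower bound depending only on $\Theta$. Lemma 10(c) gives the first claim.

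Suppose that $b$ is Morse–Smale and has no zero of index one. Then every loop can be perturbed off the stable manifolds of the non-sinks. It lies in the basin of one sink, which is contractible. So $\pi_1(\Theta)\ne0$ forces a zero of index one. There $\gamma(z)=\lambda_1(z)>0$, and Theorem 5(a) applies. ∎

The theorem covers parameters in a torus, the sphere $S^2$, a rotation group, or a real or complex Grassmannian.

### 3.4. Analytic examples

**Example 1** (Cardioid family). Let $\mathcal X=\Theta=S^d$ and $p(x;\theta)=c_d(1+\kappa\langle\theta,x\rangle)$ with $0<\kappa<1$. Take $h=h^W$. For $v\in T_\theta S^d$, let $\Phi_v$ be the score in direction $v$. Then
$$G_W(b(\theta),v)=\int\Phi_v\,(p_{\theta_*}-p_\theta)=c_d\kappa\int\Phi_v\,\langle\theta_*-\theta,x\rangle .$$
The function $\Phi_v$ is odd under reflection in $v^\perp$, and this reflection fixes $\theta$. Hence $\int\Phi_v\langle\theta,x\rangle=0$. The right side is therefore $\int\Phi_v\,\partial_wp=G_W(w,v)$, where $w$ is the tangential part of $\theta_*$. Thus
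$$b(\theta)=\theta_*-\langle\theta_*,\theta\rangle\theta .$$
This field is Morse–Smale with zeros $\pm\theta_*$. Since $Db(-\theta_*)=I$, we have $\gamma(-\theta_*)=2-d$. In every dimension $t\Gamma_t\to G_W^{-1}$ almost surely. The algorithm is Wasserstein efficient exactly when $d\ge4$.

**Example 2** (von Mises–Fisher family). Let $p\propto e^{\kappa\langle\theta,x\rangle}$ on $S^d$, and take $h=h^F$. By symmetry, $G_W$ is a constant multiple of the round metric, and $\mathbb E_{\theta_*}x$ is a multiple of $\theta_*$. Hence $b(\theta)=\alpha(\theta_*-\langle\theta_*,\theta\rangle\theta)$ and $\gamma=-\alpha\min(2,d-2)$.

**Example 3** (Location family). The effect also occurs for Euclidean parameters. Fix $0<a<1$, and start from $|\theta|^2/2$ on $\mathbb R^4$. In a small ball away from the origin, create a pair of nondegenerate critical points of indices three and four [12, Lemma 8.2]. After composing with a diffeomorphism supported near these points, we may assume that their Hessians are $-a\operatorname{diag}(1,1,1,-1)$ and $-aI$. The resulting function $U$ has three critical points and is positive off the origin.

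Let $p(x;\theta)\propto\exp(-L^2U((\theta-x)/L))$ and $\theta_*=0$. The Wasserstein scores are the centered coordinates, so $G_W=I$. The field $h^F=-L\nabla U((\theta-x)/L)$ satisfies (E). As $L\to\infty$, $x/L\to0$ in mean. Therefore
$$b(L\theta)/L=-\mathbb E\,\nabla U(\theta-x/L)\longrightarrow-\nabla U(\theta)$$
uniformly, together with first derivatives.

For large $L$, the gradient field $b$ thus has exactly three zeros. Their covariance exponents are close to $-2$, $-a$ and $-2a$. Every connecting orbit starts at the source or ends at the sink, so transversality is automatic. Hence $\operatorname{tr}V_t=t^{\gamma+o(1)}$ with $\gamma$ as close to $-a$ as we wish.

In this example $V_t\to0$. Also $\theta_t\to\theta_*$ almost surely and, by Lemma 9(a), in mean square. So the a priori assumptions of [10] hold. Since $\alpha$ is close to $1$, the local computation predicts the rate $1/t$, which fails.

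## 4. Discussions

The information matrices at $\theta_*$ describe the sensitivity of a typical run. The Wasserstein covariance also sees the runs which linger near unstable equilibria, and Theorem 5 determines their effect.

Two extensions remain open here. First, Wasserstein scores need not come from a loss function, so we cannot exclude periodic orbits or more complicated recurrence in their mean field. Theorem 5(a) and the first part of Theorem 8 still apply, but we have no matching upper bound. Second, our settings exclude parameter spaces with a singular boundary, such as a scale parameter near zero.

## Appendix A. Proofs in Section 3

Write $f_{t,x}(\theta)=R_\theta(h(x,\theta)/t)$ and $\psi_{s,t}=f_{t-1,x_{t-1}}\circ\dots\circ f_{s,x_s}$. Then $\theta_t=\psi_{s,t}(\theta_s)$, and
$$\nabla_{x_s}\theta_t=D\psi_{s+1,t}(\theta_{s+1})\,\nabla_xf_{s,x_s}(\theta_s).\tag{3}$$
We use operator norms for derivatives in $\theta$, and Hilbert–Schmidt norms for derivatives in $x$. Let $\varphi_\tau$ be the flow of $b$, and put $\varphi=\varphi_{\log2}$. *Block $k$* consists of the times $2^k\le s<2^{k+1}$. A sequence is *negligible* in $s$ if it is $O(s^{-N})$ for every $N$. The constants $c,C>0$ may change from line to line.

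### A.1. Averaging

In (C), $f_{t,x}(\theta)=\theta+h/t+O(t^{-2})$, with all derivatives. Extend $h$ and the remainder to $\mathbb R^D$ by nearest-point projection and a cutoff, and let $m$ be a large constant. In both settings,
$$|f_{t,x}(\theta)-\theta|,\ |\nabla_xf_{t,x}|\le\frac{m(x)(1+|\theta|)}t,\qquad |Df_{t,x}|\le1+\frac{m(x)}t,\qquad |D^2f_{t,x}|\le\frac{m(x)}t .$$
Put $\Lambda_{s,t}=\prod_{s\le j<t}(1+m(x_j)/j)$. Each moment of $\Lambda_{s,t}$ is at most $C(t/s)^C$, and
$$|D\psi_{s,t}|\le\Lambda_{s,t},\qquad|D^2\psi_{s,t}|\le\Lambda_{s,t}^3,\qquad1+|\theta_t|\le\Lambda_{s,t}(1+|\theta_s|).$$
By (3), each moment of $\operatorname{tr}\Gamma_t$ grows at most polynomially. Also, for $2^k\le t\le2^{k+1}$,
$$\sum_{2^k\le s<t}|\nabla_{x_s}\theta_t|^2\le2^{-k}(1+|\theta_{2^k}|)^2Z_k,\qquad Z_k=\Lambda_{2^k,2^{k+1}}^4\,2^{-k}\sum_{s\in\text{block }k}m(x_s)^2.\tag{4}$$
The variable $Z_k$ depends only on the samples of block $k$, and its moments are bounded in $k$.

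Let $K=\Theta$ in (C), and let $K$ be a large closed ball in (E).

**Lemma 9.** *(a) All moments of $\theta_s$ are bounded, and $\mathbb P(\theta_s\notin K)$ is negligible.*

*(b) Let $\mathcal A_s$ be the event that $\|\psi_{s,t}-\varphi_{\log(t/s)}\|_{C^1(K)}\le s^{-1/4}$ for all $s\le t\le2s$. Then $\mathbb P(\mathcal A_s^c)$ is negligible.*

*Proof.* (a) Only (E) needs proof. Choose $\rho$ and $c\in(0,1)$ with $\langle b,\theta\rangle\le-c|\theta|^2$ for $|\theta|\ge\rho$. Put $u_t=(|\theta_t|-\rho)_+$. For $N\ge2$, Taylor's formula gives
$$\mathbb E[u_{t+1}^{2N}\mid\theta_t]\le\Big(1-\frac{2Nc}t\Big)u_t^{2N}+\frac C{t^2}\big(u_t^{2N}+u_t^{2N-2}\big)+\frac C{t^{2N}}.$$
By Young's inequality, for large $t$ this is at most $(1-Nc/t)u_t^{2N}+Ct^{-1-N}$. Hence $\mathbb Eu_t^{2N}=O(t^{-Nc})$ for every $N$. Take $K$ of radius $\rho+1$.

(b) Fix $\theta\in K$. The pair $(\psi_{s,t}(\theta),D\psi_{s,t}(\theta))$ follows the Euler scheme with steps $1/t$ for the flow and its variational equation. The errors are martingale increments of size $O(1/s)$ and remainders of size $O(s^{-2})$, in every $L^N$. By the inequalities of Burkholder and Gronwall, the maximal deviation over $[s,2s]$ is $O(s^{-1/2})$ in every $L^N$.

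Apply Markov's inequality at each point of an $s^{-1/2}$-net of $K$. Between net points, use the Lipschitz bound $C\Lambda_{s,2s}^3$. This bound exceeds $cs^{1/4}$ with negligible probability. ∎

Let $z$ be a sink and $0<a<-\lambda_1(z)$. In a suitable norm, $|D\varphi|<2^{-a}$ near $z$. Suppose that $r$ is small, $k$ is large, $\theta_{2^k}\in B(z,r)$, and $\mathcal A_s$ holds for all $s\ge2^k$. Then the map of each later block is a contraction near $z$, and moves $z$ by an amount tending to zero. Hence $\theta_t$ stays in $K$, converges to $z$, and satisfies
$$|D\psi_{s,t}(\theta_s)|\le C(t/s)^{-a},\qquad2^k\le s\le t,\tag{5}$$
with a deterministic constant.

*Proof of Proposition 4.* By Borel–Cantelli, $\mathcal A_s$ holds for all large $s$. Work on $\{\theta_t\to\theta_*\}$, and fix $a\in(1/2,\alpha)$. Then (5) holds for all $s\le t$, with a random constant.

Put $H_s=s\nabla_xf_{s,x_s}(\theta_s)$. Since $|H_s-\nabla_xh(x_s,\theta_*)|=o(1)\,m(x_s)$, the strong law gives $t^{-1}\sum_{s\le t}H_sH_s^{\mathsf T}\to Q$. For fixed $\varepsilon>0$, we have $D\psi_{s+1,t}(\theta_{s+1})-(s/t)^B\to0$ uniformly in $\varepsilon t\le s<t$. By (3), these samples contribute $\int_\varepsilon^1u^{B-I}Qu^{B^{\mathsf T}-I}du+o(1)$ to $t\Gamma_t$. The earlier samples contribute at most
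$$Ct^{1-2a}\sum_{s<\varepsilon t}s^{2a-2}m(x_s)^2=O(\varepsilon^{2a-1}).$$
Let $\varepsilon\to0$. ∎

### A.2. Smoothing by the samples

The next lemma compares the law of an iterate with volume. It lets us treat a fixed initial point.

**Lemma 10.** *(a) There are sets $S(\theta)\subset\mathcal X^d$, $\theta\in K$, chosen measurably from a finite list, each of probability at least $c$. For large $s$ and every Borel set $A$, they satisfy*
$$\mathbb P\big((x_s,\dots,x_{s+d-1})\in S(\theta),\ \psi_{s,s+d}(\theta)\in A\big)\le Cs^d\operatorname{vol}(A).$$

*(b) For each compact $K_1\subset\Theta$ and all large $s$, the law of $\theta_s$ dominates a positive multiple of volume on $K_1$.*

*(c) For each large $s$ there is $c_s>0$ such that, for all $t>s$,*
$$\mathbb E|\nabla_{x_s}\theta_t|^2\ge c_s\,\mathbb E\int_K|D\psi_{s+1,t}|^2\,d\mathrm{vol}.$$

*Proof.* (a) Fix $\theta_0\in K$. By (N), there are interior points $\bar x_1,\dots,\bar x_d$, with coordinates near each, such that the derivatives of $h(\cdot,\theta_0)$ along the first coordinates form a basis. In a chart at $\theta_0$, and for fixed $k$,
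$$s\big(\psi_{s,s+k}(\theta)-\theta\big)-\sum_{j<k}h(x_{s+j},\theta)\longrightarrow0\tag{6}$$
in $C^1$ as a function of the samples, locally uniformly.

Let $S$ be a product of small coordinate cubes around the $\bar x_i$. Take $\theta$ near $\theta_0$ and $s$ large, and freeze all coordinates except the $d$ first ones. The map from these coordinates to $s\psi_{s,s+d}(\theta)$ has derivative close to a fixed invertible matrix. It is therefore injective, with Jacobian bounded below. The change of variables formula and a finite cover of $K$ prove (a).

(b) Let $O_t$ be the open set of points near which the law of $\theta_t$ dominates a positive multiple of volume. For $x$ in a compact set and $t$ large, $f_{t,x}$ is a diffeomorphism. Since the sample density is positive, $f_{t,x}(O_t)\subset O_{t+1}$.

We first find a ball in $O_u$. For large $s$, Lemma 9 gives a point $\theta\in K$ in the support of $\theta_s$. Apply (6) with $k=\ell d$, repeating the same $d$-tuple of samples $\ell$ times. The map from the samples to $\psi_{s,s+k}(\theta)$ then covers a ball of radius $c\ell/s$, by points at which it is a submersion. Here $c$ does not depend on $\ell$, once $s$ is large in terms of $\ell$. By the inverse function theorem with parameters, this ball lies in $O_{s+k}$. Thus, for every $L$ and all large $u$, the set $O_u$ contains a ball $B(o,L/u)$ with $o$ within distance $1$ of $K$.

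We now steer backward into this ball. By (N) and compactness, there is a finite set $Y\subset\mathcal X$ such that
$$\min_{x\in Y}\langle h(x,w),e\rangle\le-c_0<0$$
for all $w$ in a given large compact set and all unit vectors $e$. Given $w_{t+1}$, let $e$ point along a shortest path to $o$. Choose the minimizing $x\in Y$, and put $w_t=f_{t,x}^{-1}(w_{t+1})$.

Write $d_t=\operatorname{dist}(w_t,o)$. Semiconcavity of the squared distance gives $d_t^2\le d_{t+1}^2-2c_0d_{t+1}/t+C/t^2$. Hence
$$d_t\le\max\big(d_{t+1}-c_0/(2t),\ L_1/t\big)$$
for a constant $L_1$ independent of $L$. In particular, the points $w_t$ stay in the given compact set.

Fix $L>L_1$ and a large $u$. The harmonic series diverges, so for large $T$ every $w_T\in K_1$ leads back to some $w_u\in B(o,L/u)$. Thus $K_1\subset O_T$, and compactness proves (b).

(c) By (N), there is a compact $\mathcal X_0$ with $\mathbb E[\nabla_xh\nabla_xh^{\mathsf T};x\in\mathcal X_0]\succeq cI$ on $K$. In (3), the map $\psi_{s+1,t}$, the sample $x_s$ and the point $\theta_s$ are independent. Restrict to $x_s\in\mathcal X_0$, apply (b) on a neighborhood of $K$, and substitute $w=f_{s,x}(\theta)$. This gives
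$$\mathbb E|\nabla_{x_s}\theta_t|^2\ge c_s\,\mathbb E\int_K\int_{\mathcal X_0}\big|D\psi_{s+1,t}(w)\big(\nabla_xh(x,w)+O(1/s)\big)\big|^2p(x;\theta_*)\,dx\,dw .$$
For large $s$, the inner integral is at least $c|D\psi_{s+1,t}(w)|^2$. ∎

### A.3. Orbits near a hyperbolic zero

The next two lemmas are deterministic. Call a sequence of $C^1$ maps $(g_i)_{i\ge0}$ *$\delta$-good* if $\|g_i-\varphi\|_{C^1(K)}\le\delta2^{-i/4}$. A shift of such a sequence is again $\delta$-good. An *orbit* satisfies $y_{i+1}=g_i(y_i)$, and we write $M_i=Dg_i(y_i)$. We always choose $r$ small first, and then $\delta$ small in terms of $r$. Constants do not depend on the sequence or on the length of the orbit.

**Lemma 11.** *Let $z$ be a hyperbolic zero. Use normal coordinates at $z$, with stable and unstable components $y^s,y^u$. Let $\Omega_n$ be the set of $y_0$ with $y_0,\dots,y_n\in B(z,r)$, and put $\Pi(y_0)=y_0^s+y_n^u$. On $\Omega_n$,*
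$$c2^{n\lambda_1}\le|M_{n-1}\cdots M_0|\le C(n+1)^C2^{n\lambda_1},\qquad c2^{n\lambda_+}\le|\det D\Pi|\le C2^{n\lambda_+}.$$
*Moreover $\operatorname{vol}(\Omega_n)\ge c2^{-n\lambda_+}$.*

*Proof.* Put $A=D\varphi(z)$ and $g_i(y)=Ay+N_i(y)$. Then $|N_i(0)|\le C\delta2^{-i/4}$ and $|DN_i(y)|\le C(|y|+\delta2^{-i/4})$. Consider the operator
$$\mathcal L_0(v_0,\dots,v_n)=\big(v_0^s+v_n^u,\ (v_{i+1}-Av_i)_{i<n}\big).$$
We invert it by solving forward in the stable component and backward in the unstable one. The resulting geometric series bound $\mathcal L_0^{-1}$ in the supremum norm, uniformly in $n$. For small $\kappa>0$, the same holds in the norm $\max_i|v_i|/\omega_i$, where $\omega_i=e^{-\kappa i}+e^{-\kappa(n-i)}$.

An orbit solves
$$y=\mathcal L_0^{-1}\big(\Pi(y_0),(N_i(y_i))_i\big).\tag{7}$$
Absorbing the nonlinear term in the weighted norm gives $|y_i|\le Cr\omega_i$. Therefore
$$\varepsilon_i:=|M_i-A|\le Cr\omega_i,\qquad\sum_i\varepsilon_i\le Cr.$$

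*Upper bound on the product.* For $j\le n$, we have $|A^j|\le C(n+1)^d2^{j\lambda_1}$. Outside the first and last $C\log(n+2)$ indices, the $\varepsilon_i$ sum to at most $(n+1)^{-d}$. Expand the product over the middle indices in powers of $M_i-A$. This increases the bound for $A^j$ by a factor at most $\prod_i(1+C(n+1)^d\varepsilon_i)\le C$. The remaining factors cost $C(n+1)^C$.

*Lower bound on the product.* Let $\nu$ be the number of eigenvalues of $A$ of largest modulus, counted with multiplicity. The exterior power $\wedge^\nu A$ has a simple, strictly dominant eigenvalue of modulus $2^{\nu\lambda_1}$. For small $r$, the maps $\wedge^\nu M_i$ preserve a cone around its eigenvector. On this cone they multiply the leading coordinate by at least $2^{\nu\lambda_1}(1-C\varepsilon_i)$ in modulus. Hence $|M_{n-1}\cdots M_0|^\nu\ge c2^{n\nu\lambda_1}$.

*The determinant.* Define $\mathcal L$ as $\mathcal L_0$ with $M_i$ in place of $A$. Its inverse is also uniformly bounded. The substitution $v\mapsto(v_0,(v_{i+1}-M_iv_i)_i)$ has determinant one and makes $\mathcal L$ block triangular. Thus $|\det\mathcal L|=|\det D\Pi|$, and likewise $|\det\mathcal L_0|=2^{n\lambda_+}$.

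In both $\mathcal L\mathcal L_0^{-1}-I$ and $\mathcal L_0\mathcal L^{-1}-I$, the rows belonging to step $i$ have $\ell^1$ norm at most $C\varepsilon_i$. The boundary rows vanish. Hadamard's inequality therefore bounds both $|\det\mathcal L/\det\mathcal L_0|$ and its reciprocal.

*The volume.* Replace $\Pi(y_0)$ in (7) by any vector of norm at most $cr$. The right side is then a contraction of $\{\max_i|y_i|\le r/2\}$. So $\Pi(\Omega_n)$ contains a fixed ball, and the area formula gives the claim. ∎

### A.4. Orbits of a Morse–Smale field

For $q\ge1$, put $\gamma_q=\max_z(2q\lambda_1(z)-\lambda_+(z))$, so that $\gamma_1=\gamma$.

**Lemma 12.** *Let $b$ be Morse–Smale. For a $\delta$-good sequence, let $\Omega$ be the set of $y_0$ with $y_0,\dots,y_n\in K$. For $0\le j\le n$,*
$$\int_\Omega|M_{n-1}\cdots M_j|^{2q}\,dy_0\le C(n+1)^C2^{(n-j)\gamma_q}.$$
*The set of $y_0\in\Omega$ for which $y_n$ is not within distance $r$ of a sink has volume at most $C2^{-cn}$.*

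*Proof.* **Step 1: an orbit in $K$ has boundedly many indices outside the balls $B(z,r)$.** An orbit cannot pass from one of these balls to another in one step.

Suppose that the claim fails. Then there are orbits with $\delta\to0$ and more and more outside indices $i_1<i_2<\cdots$. Pass to a diagonal subsequence such that each $y_{i_l}$ converges to a point $w_l$, and each gap $i_{l+1}-i_l$ is constant or tends to infinity. We may also fix the ball occupied during each gap.

If a gap is constant, then $w_{l+1}$ lies on the forward orbit of $w_l$. Forward orbits converge to zeros, so infinitely many gaps diverge. If a diverging gap is spent in $B(z,r)$, then $w_l$ lies on the stable manifold of $z$ and $w_{l+1}$ on its unstable manifold. We obtain an infinite chain of nonconstant connecting orbits. By transversality, the index drops along each of them, which is impossible.

**Step 2: the linearized equation is uniformly solvable.** For an orbit in $K$, define
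$$\mathcal D(v_0,\dots,v_n)=(v_{i+1}-M_iv_i)_{i<n}.$$
We claim that, for small $\delta$,
$$|\mathcal D^{\mathsf T}\xi|_2\ge c_1|\xi|_2,\tag{8}$$
with $c_1>0$ independent of $r$ and $n$. Write $\xi=(\xi_1,\dots,\xi_n)$ and $\xi_0=\xi_{n+1}=0$. Then $\eta=\mathcal D^{\mathsf T}\xi$ has entries $\eta_i=\xi_i-M_i^{\mathsf T}\xi_{i+1}$.

We first show that $\max|\xi_i|\le C\max|\eta_i|$. Otherwise there are examples with $\delta\to0$, $\max|\eta_i|\to0$ and $\max|\xi_i|=|\xi_k|=1$. The $M_i$ and their inverses are bounded, so the boundary conditions force $k\to\infty$ and $n-k\to\infty$.

Recenter at $k$ and pass to a limit. We obtain a complete orbit of $\varphi$ in $K$, and bounded covectors along it, with $\xi_0\ne0$ and $\xi_0(v)=\xi_i(D\varphi^iv)$ for all $i\in\mathbb Z$. Letting $i\to\pm\infty$, we see that $\xi_0$ annihilates the tangent spaces of the stable and unstable manifolds through this orbit. This contradicts transversality.

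Now apply the supremum bound to $e^{-\kappa|i-k|}\xi_i$, for any $k$. For small $\kappa$, the extra term is absorbed, and $|\xi_k|\le C\max_ie^{-\kappa|i-k|}|\eta_i|$. Squaring and summing over $k$ proves (8).

**Step 3: the volume of an itinerary.** Partition the rest of $K$ into finitely many Borel cells, each inside a ball of radius $r$. The *itinerary* $\iota$ of an orbit records the ball or cell containing each $y_i$. By Step 1, there are at most $C(n+1)^C$ itineraries. Set $\lambda_1=\lambda_+=0$ on the cells. We claim that the set $\Omega_\iota$ of initial points with itinerary $\iota$ satisfies
$$\operatorname{vol}(\Omega_\iota)\le C(n+1)^{d/2}\,2^{-\sum_i\lambda_+(\iota_i)}.\tag{9}$$

Use normal coordinates on each ball. The orbits with itinerary $\iota$ then form a set $\mathcal M\subset\mathbb R^{d(n+1)}$ of diameter at most $2r\sqrt{n+1}$. In these coordinates, (8) holds with $c_1/2$. Let $\bar{\mathcal D}$ be the operator of one fixed orbit in $\mathcal M$. For $y,y'\in\mathcal M$, the mean value theorem gives
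$$|\bar{\mathcal D}(y-y')|_2\le Cr|y-y'|_2,$$
with $C$ independent of $r$. For small $r$, (8) shows that the component of $y-y'$ orthogonal to $\ker\bar{\mathcal D}$ has norm at most $|y-y'|_2/2$. So the projection of $\mathcal M$ to this $d$-dimensional kernel has a $2$-Lipschitz inverse. Hence
$$\mathcal H^d(\mathcal M)\le C(n+1)^{d/2}.$$

The Jacobian of $y_0\mapsto(y_0,\dots,y_n)$ is $\det(\mathcal D\mathcal D^{\mathsf T})^{1/2}$. To see this, write $\mathcal D=P\,[\,J\ \ I\,]$, where $P$ is block triangular with identity diagonal. The differential of the map is $v\mapsto(v,-Jv)$, and $\det(I+J^{\mathsf T}J)=\det(I+JJ^{\mathsf T})=\det(\mathcal D\mathcal D^{\mathsf T})$.

Delete from $\mathcal D\mathcal D^{\mathsf T}$ the rows and columns of the steps which do not begin and end in the same ball $B(z,r)$. There are boundedly many such steps. By (8), the corresponding Schur complement has determinant at least $c$. The remaining matrix is block diagonal, with one block for each stay in a ball.

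The block of a stay of $\ell$ steps near $z$ has determinant equal to the squared Jacobian of that segment of the orbit. This Jacobian is at least $c|\det D\Pi|\ge c2^{\ell\lambda_+(z)}$, by Lemma 11. The area formula now proves (9).

**Step 4: summation.** Applying Lemma 11 to each stay, we have on $\Omega_\iota$
$$|M_{n-1}\cdots M_j|\le C(n+1)^C\,2^{\sum_{i\ge j}\lambda_1(\iota_i)}.$$
Raise this to the power $2q$, multiply by (9), and sum over itineraries. Since $\lambda_+\ge0$, we may drop its terms with $i<j$. This proves the first assertion.

Near a sink the maps contract in a suitable norm. Hence a stay in its ball that exceeds a fixed length never ends. If $y_n$ is not in the ball of a sink, then all but boundedly many $y_i$ are in balls with $\lambda_+>0$. The second assertion follows from (9). ∎

### A.5. Proof of Theorem 5

We first transfer Lemma 12 to the algorithm.

**Lemma 13.** *Let $b$ be Morse–Smale and $q\ge1$. For large $t$,*
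$$\mathbb E(\operatorname{tr}\Gamma_t)^q\le C\,t^{\max(\gamma_q,-q)}(\log t)^C.$$
*The probability that $\theta_{2^n}$ is not within distance $r$ of a sink is at most $C2^{-cn}$.*

*Proof.* Let $\mathcal F_k$ be generated by the samples before block $k$. Fix a large $k_0$ with $2^{-k_0/4}\le\delta$. For $k<k_0$, let $E_k$ be empty. For $k\ge k_0$, let $E_k\in\mathcal F_{k+1}$ be the event that:

- $\theta_s\in K$ for $2^k\le s\le2^{k+1}$;
- for each $s$ in block $k$, we have $m(x_s)\le s$ and $\|\psi_{s,2^{k+1}}-\varphi_{\log(2^{k+1}/s)}\|_{C^1(K)}\le s^{-1/4}$;
- $(x_s,\dots,x_{s+d-1})\in S(\theta_s)$ for some $d$ consecutive times in block $k$.

By Lemmas 9 and 10(a), $\mathbb P(E_k^c)$ is negligible in $2^k$. By (3), on $E_k$ we have
$$\operatorname{tr}\Gamma_{2^{k+1}}\le C(\operatorname{tr}\Gamma_{2^k}+2^k).\tag{10}$$
The map $\psi_{s+d,2^{k+1}}$ is independent of the earlier samples. When it is close to the flow, it is injective on $K$ with Jacobian bounded below. Lemma 10(a) and a union bound over $s$ therefore give
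$$\mathbb P(E_k,\ \theta_{2^{k+1}}\in A\mid\mathcal F_k)\le C2^{k(d+1)}\operatorname{vol}(A).\tag{11}$$

Take $t=2^n$, and let $T$ be the last index below $n$ for which $E_T$ fails. The moments of $\operatorname{tr}\Gamma_t$ grow polynomially. By Cauchy–Schwarz, the event $T=n-1$ thus has a negligible contribution.

On $\{T=k-2\}$ with $k\le n$, the maps of blocks $k,\dots,n-1$ form a $\delta$-good sequence, and the orbit of $\theta_{2^k}$ stays in $K$. By (4) and (10),
$$(\operatorname{tr}\Gamma_t)^q\le Cn^q\,(\operatorname{tr}\Gamma_{2^{k-1}}+2^k)^q\,F(\theta_{2^k}),$$
where
$$F(y)=|D\psi_{2^k,t}|^{2q}+\sum_{j=k}^{n-1}(2^{-j}Z_j)^q\,|D\psi_{2^{j+1},t}|^{2q}.$$
The derivatives are taken along the orbit of $y$. We set $F(y)=0$ if the sequence is not $\delta$-good or this orbit leaves $K$. The random function $F$ is independent of $\mathcal F_k$, and Lemma 12 gives
$$\mathbb E\int F\le Cn^C\Big(2^{(n-k)\gamma_q}+\sum_{j=k}^{n-1}2^{-jq+(n-j)\gamma_q}\Big)\le Cn^C2^{Ck}\,t^{\max(\gamma_q,-q)}.$$
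Apply (11) to block $k-1$. We obtain
$$\mathbb E[(\operatorname{tr}\Gamma_t)^q;T=k-2]\le Cn^Ct^{\max(\gamma_q,-q)}\;2^{Ck}\,\mathbb E\big[(\operatorname{tr}\Gamma_{2^{k-1}}+2^k)^q;E_{k-2}^c\big].$$
The last expectation is negligible in $2^k$, so the sum over $k$ is bounded. This proves the moment bound at dyadic times.

For $2^n<t<2^{n+1}$, use independence and the inequality
$$\operatorname{tr}\Gamma_t\le\Lambda_{2^n,t}^2\operatorname{tr}\Gamma_{2^n}+2^{-n}(1+|\theta_{2^n}|)^2Z_n.$$

For the probability bound, use the same decomposition, with $F$ the indicator of the set in the second assertion of Lemma 12. ∎

*Proof of Theorem 5(a).* Choose $k$ so large that $2^{-k/4}\le\delta$, that Lemma 10(c) applies to $s=2^k-1$, and that $\bigcap_{u\ge2^k}\mathcal A_u$ has probability at least $1/2$. On this event the block maps from $k$ onward are $\delta$-good. For $2^{k+n}\le t<2^{k+n+1}$, the derivative of the last partial block has a bounded inverse. Lemma 11 gives
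$$\int_K|D\psi_{2^k,t}|^2\ge c\,2^{2n\lambda_1(z)}\operatorname{vol}(\Omega_n)\ge c\,t^{\gamma(z)}.$$
Now apply Lemma 10(c). ∎

*Proof of Theorem 5(b).* The upper bound is Lemma 13 with $q=1$. The lower bound $ct^\gamma$ follows from (a).

For the lower bound $c/t$, take $t/2\le s<t$. By Lemma 9, $D\psi_{s+1,t}(\theta_{s+1})$ has a bounded inverse with probability tending to one. By (N), $|\nabla_xf_{s,x_s}(\theta_s)|\ge c/t$ with probability at least $c$. Each of these samples thus contributes at least $c/t^2$ to $\operatorname{tr}V_t$.

Convergence to a sink follows from Lemma 13, Borel–Cantelli, and the statement containing (5).

If $\gamma<0$, there is no zero of index one. The stable manifolds of the non-sinks then form a closed set of codimension at least two. Such a set does not disconnect $\Theta$. Its complement is the disjoint union of the open basins of the sinks, so there is only one sink. ∎

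*Proof of Theorem 5(c).* If $\gamma>-1$, then $t\operatorname{tr}V_t\to\infty$ by (b). Otherwise $\theta_t\to\theta_*$ almost surely by (b), and $t\Gamma_t\to W$ almost surely by Proposition 4. Fix $a\in(1/2,\alpha)$.

Suppose that $\gamma=-1$. Take $s$ from (a), for a zero with $\gamma(z)=-1$. By (5), $t|\nabla_{x_s}\theta_t|^2\to0$ almost surely. So the other samples alone give the almost sure limit $\operatorname{tr}W$. Applying Fatou's lemma to them and (a) to $x_s$, we get
$$\liminf t\operatorname{tr}V_t\ge\operatorname{tr}W+c.$$

Suppose that $\gamma<-1$. It remains to show that $t\operatorname{tr}\Gamma_t$ is uniformly integrable. Choose $k$ with $2^k\le\sqrt t<2^{k+1}$, and put
$$\mathcal G_t=\{\theta_{2^k}\in B(\theta_*,r)\}\cap\bigcap_{s\ge2^k}\mathcal A_s.$$
By Lemmas 9 and 13, $\mathbb P(\mathcal G_t^c)=O(t^{-c})$. Choose $q>1$ with $\gamma_q<-q$. By Lemma 13, the $L^q$ norm of $t\operatorname{tr}\Gamma_t$ is at most a power of $\log t$. Hölder's inequality then gives $\mathbb E[t\operatorname{tr}\Gamma_t;\mathcal G_t^c]\to0$.

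On $\mathcal G_t$, (5) gives
$$t\operatorname{tr}\Gamma_t\le Ct^{1-a}\operatorname{tr}\Gamma_{2^k}+Ct^{1-2a}\sum_{s<t}s^{2a-2}m(x_s)^2 .$$
The first term has mean $O(t^{1/2-a}(\log t)^C)$, which tends to zero. The second is bounded in $L^2$. Hence $t\operatorname{tr}\Gamma_t$ is uniformly integrable, and $tV_t\to W$. ∎
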